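# Detecting Null Recurrence and Heavy Tails: Finite Certificates for Robust Properties of Queueing Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov chains that consist of $d$ queues and a finite control state, have bounded jumps, and see each queue length only up to a fixed threshold. Stability is undecidable for such chains. Call a property *robust* if it survives an adversary who adds and removes jobs at a small rate, in bursts of at most a small fraction of the population. We treat positive recurrence, null recurrence, transience, and the finiteness or infiniteness of any given moment of the return time. In every dimension, each of these holds robustly if and only if it has a finite, mechanically checkable certificate.

This yields a Monte Carlo test that needs no Lyapunov function, provided that the possible changes of control state are known. The test has a prescribed error probability and almost surely detects each of these properties when it holds robustly on a parameter set of positive measure. The results include regimes with random fluid limits and power-law tails, in which no function with bounded increments has uniformly negative or uniformly positive drift. We claim no practical bound on the running time.

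## 1. Introduction

A simulation of a queueing network is finite, whereas stability is a statement about arbitrarily long queues. A rigorous test must therefore explain why what it sees at one scale persists at all larger scales. Mandjes, Patch and Walton [17] do this by assumption. Their user supplies a function $f$ with bounded increments, and their annealing algorithm distinguishes uniformly negative drift of $f$ from uniformly positive drift on a parameter set of positive measure. Leahu, Mandjes and Oprescu [15] assume stochastic monotonicity instead. The question behind [17] is how far simulation can classify a network about which no such information is available.

There are two obstacles. The first is undecidability. Gamarnik [8] showed that no algorithm decides the stability of homogeneous random walks in the orthant, and Gamarnik and Katz [9] proved the same for a class of deterministic priority networks. The available methods accordingly give sufficient conditions, through fluid models [4] or linear programming [13], or classify walks of dimension at most four [7, 12]. Converse Lyapunov theorems and complete proof rules [14, 19] assert that a suitable function exists, which is different from being able to find and check one.

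The second obstacle is that the alternative in [17] is not exhaustive, however $f$ is chosen. A single random decision, such as which queue to serve next, may remain in force for a time proportional to the population. Fluid limits are then random. This happens in polling systems [6] and in the random access networks of [11], one of which is the final example in [17]. Return times can then have power-law tails, and null recurrence can occupy an open set of parameters [16]. Uniformly negative drift of a function with bounded increments would force exponential tails, and uniformly positive drift would force transience.

This paper gives a finite criterion that covers these regimes. We keep the rules of the control state fixed, and let an adversary add and remove at most $\varepsilon(n+t)$ jobs in any $t$ steps that begin with population $n$. A property is robust if, for some $\varepsilon>0$, no such adversary can destroy it. For the chains described in the abstract we prove the following.

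1. Recurrence, transience, and the finiteness or infiniteness of any moment of the return time each hold robustly if and only if they have a finite certificate (Theorem 3.3).
2. For each of these properties except recurrence, and rational data, an algorithm that always halts establishes either that the property is robust or that an adversary of a prescribed small strength destroys it (Theorem 3.4).
3. If the possible changes of control state are known, a sequential simulation test detects the robust properties with a prescribed error probability (Theorem 3.6). In particular, robust null recurrence can be established by a finite simulation.

No irreducibility, monotonicity or uniqueness of fluid limits is assumed, and there is no hypothesis on the chains induced on the faces of the orthant. We know of no earlier result that makes these regimes finitely verifiable in arbitrary dimension.

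Informally, we run the chain for a time proportional to its population $n$, as in [17], and let the adversary optimize a payoff at the end of the run. The main estimate says that the optimal value converges as $n\to\infty$, with error at most a *computable* constant times $1/\log n$. One finite scale therefore controls all larger ones. A fixed point argument then produces either a certificate or a successful adversary. Recurrence and transience need an additional step, since they depend on whether certain limiting probabilities are exactly zero.

Several ingredients are borrowed. The idea that robustness can restore decidability appears in [1], and the constraint on the adversary is modelled on adversarial queueing theory [3]. The drift criteria are of the kind developed in [2, 7]. We use end components of Markov decision processes [5] and a nonlinear Perron–Frobenius argument in the spirit of [10]. The rescaling construction is inspired by correctors in homogenization [18].

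Section 2 gives the framework, Section 3 the results, and Section 4 the proofs. Section 5 contains examples and Section 6 concludes. The rescaling lemma and three elementary lemmas are proved in the appendix.

## 2. Framework

Let $E$ be a finite set of *modes* and let $d,b\ge1$ be integers. We write $|x|$ for the $\ell^1$ norm. The *type* of $x\in\mathbb Z_+^d$ is the coordinatewise minimum $x\wedge b$. We study Markov chains $(J_t,X_t)$ on $E\times\mathbb Z_+^d$ that move from $(e,x)$ to $(e',x+\xi)$ with probability
$$P(e,x\wedge b;\,e',\xi),\qquad |\xi|\le b .$$
The chain is thus given by a finite table $P$. After uniformization, this class includes Markovian priority networks and polling systems with exhaustive or limited service.

The *mode graph* lists, for each mode and type, the modes that can be entered in one step. Let $p>0$ be a lower bound on the probabilities of these mode transitions. Let $\mathcal P$ be the set of all tables with a given mode graph.

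**Definition 2.1.** An *$\varepsilon$-disturbance* is an adapted sequence $D_t\in\mathbb Z^d$ with $X_t+D_t\ge0$ and
$$\sum_{j=t}^{t'}|D_j|\le\varepsilon\,(|X_t|+t'-t)\qquad\text{for all }t\le t'. \tag{1}$$
In the disturbed process, $(J_{t+1},X_{t+1})$ results from one step of the chain from $(J_t,X_t+D_t)$.

Let $\tau_r=\inf\{t:|X_t|\le r\}$. For $s>0$, call $\tau_r$ *$s$-finite* if $\mathbb E\tau_r^s<\infty$. Call it *$0$-finite* if $\tau_r<\infty$ almost surely.

**Definition 2.2.** Let $s\ge0$.

- Property $\mathrm R_s$ holds at level $\varepsilon$ if there is an $r$ such that $\tau_r$ is $s$-finite for every initial state and every $\varepsilon$-disturbance.
- Property $\mathrm N_s$ holds at level $\varepsilon$ if for every $r$ there is an initial state from which no $\varepsilon$-disturbance makes $\tau_r$ $s$-finite.

A property is *robust* if it holds at some level $\varepsilon>0$.

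A robust property holds in particular for the undisturbed chain. For an irreducible undisturbed chain, $\mathrm R_1$ is positive recurrence, $\mathrm R_0$ is recurrence, $\mathrm N_0$ is transience, and $\mathrm R_0$ together with $\mathrm N_1$ is null recurrence.

## 3. Implementation and main results

### 3.1 Certificates

A *plan* is a rule, possibly randomized and history dependent, that makes a sequence of moves and almost surely stops. A move is either a *step* of the chain or an *edit*, which adds or removes one job. If the plan takes $\sigma$ steps, its *cost* relative to a horizon $h$ is
$$C=(\text{number of edits})+|\sigma-h| .$$
Let $Y$ be the final state. We write $|Y|$ for its population, and $Y/n$ for the state with the same mode and with queue lengths divided by $n$.

Let $g:E\times\mathbb R_+^d\to\mathbb R$ be bounded and Lipschitz. Throughout, Lipschitz conditions refer to a fixed mode. Call $L>0$ *admissible* for $g$ if it is at least the Lipschitz constant and at least the oscillation of $g$. For an allowance $\beta\in\mathbb Z_+$, put
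$$U_n^Lg(e,x,h,\beta)=\sup\ \mathbb E\Big[g(Y/n)-\frac Ln\,(C-\beta)^+\Big],$$
where the supremum is over plans started at $(e,x)$.

Define $\widetilde U_n^Lg$ in the same way, but allow a further kind of edit, called *forcing*. It changes the mode to any mode that the mode graph lists for the current state.

**Proposition 3.1.** There is a constant $K$, computable from $|E|,d,b,p$, with the following property. For every $g$ and admissible $L$ there is an $L$-Lipschitz function $U^Lg$ on $E\times\mathbb R_+^d\times[0,1]^2$ such that
$$\big|U_n^Lg(e,x,h,\beta)-U^Lg(e,x/n,h/n,\beta/n)\big|\le \frac{KL}{\log n}$$
for all $n\ge2$, all $(e,x)$ and all $h,\beta\le n$. The same holds for $\widetilde U$.

Let $\Sigma=\{y\in\mathbb R_+^d:|y|=1\}$ and fix an integer $m\ge100bd$. For $y\in\Sigma$ define
$$T_m^Lg(e,y)=U^Lg\big(e,y,\tfrac1{4b},\tfrac1m\big),\qquad T_mg=\inf_LT_m^Lg,\qquad \widetilde Tg(e,y)=\inf_L\widetilde U^Lg\big(e,y,\tfrac1{4b},0\big).$$
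The infima are decreasing limits as $L\to\infty$. Hence $T_mg$ is upper semicontinuous, and on a compact set the maximum over $y$ commutes with the infimum over $L$. The same is true of $\widetilde Tg$. The operator $T_m$ is monotone and positively homogeneous, and it commutes with the addition of constants.

Next we discretize directions. For $z\in\mathbb Z^d$ let $Q_z=\{y\in\Sigma:\|my-z\|_\infty\le1\}$. Let $I$ be the finite set of pairs $(e,z)$ with $Q_z\neq\emptyset$; we call them *cells*. A state $(e,x)$ lies in the cell $(e,z)$ if $x/|x|\in Q_z$.

Fix computable Lipschitz maps $\pi:\mathbb R_+^d\to\Sigma$ and $\ell:\mathbb R_+^d\to[-\log2,\log2]$ that equal $y/|y|$ and $\log|y|$ when $\frac12\le|y|\le2$. The functions $\varphi_z(y)=\prod_i(1-|m\pi_i(y)-z_i|)^+$ sum to one.

Put $\psi_s(t)=e^{st}$ for $s>0$ and $\psi_0(t)=t$. For $w\in\mathbb R^I$ and $S\subset I$, define
$$G_w(e,y)=\sum_z\varphi_z(y)\,\psi_s\big(\ell(y)+w(e,z)\big),\qquad B_S(e,y)=\sum_{z:(e,z)\notin S}\varphi_z(y),$$
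$$A^+w(e,z)=\max_{y\in Q_z}\psi_s^{-1}\big(T_mG_w(e,y)\big),\qquad A^-w(e,z)=\min_{y\in Q_z}\psi_s^{-1}\big(-T_m(-G_w)(e,y)\big).$$
The maps $A^\pm$ are monotone and commute with the addition of constants. When $s>0$ we also allow entries $w(e,z)=-\infty$, with $\psi_s(-\infty)=0$.

**Definition 3.2.** A *certificate* consists of $m$ and the following data.

- For $\mathrm R_s$, $s\ge0$: a vector $w\in\mathbb R^I$ with $A^+w<w$ in every coordinate.
- For $\mathrm N_s$, $s>0$: a nonempty set $S\subset I$ and a vector $w$, finite on $S$ and $-\infty$ elsewhere, with $A^-w>w$ on $S$.
- For $\mathrm N_0$: a nonempty set $S\subset I$ and a vector $w\in\mathbb R^I$ whose entries off $S$ are smaller than all its entries on $S$. We require $A^-w>w$ on $S$, and $\widetilde TB_S(e,y)<\frac12$ whenever $(e,z)\in S$ and $y\in Q_z$.

All these inequalities are strict. By Proposition 3.1, each of them, if true, can be verified at finite values of $L$ and $n$. Section 4.5 gives the details.

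### 3.2 Main results

**Theorem 3.3.** For every chain of Section 2 and every $s\ge0$, each of the properties $\mathrm R_s$ and $\mathrm N_s$ is robust if and only if it has a certificate.

**Theorem 3.4.** Let $s\ge0$ be rational, and let $\Pi$ be $\mathrm R_s$ or $\mathrm N_s$.

(a) There is an algorithm that, given $\Pi$, $E$, $d$, $b$ and the mode graph, lists open rational boxes whose union meets $\mathcal P$ in exactly the tables for which $\Pi$ is robust.

(b) For $\Pi\ne\mathrm R_0$ there is an algorithm that, given $\Pi$, a rational table and a rational $\varepsilon>0$, always halts and makes one of the following statements correctly: $\Pi$ is robust, or $\Pi$ fails at level $\varepsilon$.

Running the lists in (a) in parallel decides between positive recurrence, null recurrence and transience for every irreducible chain with a rational table whose classification is robust.

### 3.3 A test

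Suppose that $E,d,b$ and the mode graph are known but $P$ is not. A simulator returns one step of the chain from any requested state. Let $H$ be the number of entries in the table, and let $\alpha\in(0,1)$.

**Algorithm 3.5.** For $N=1,2,\dots$:

1. Simulate one further step from each state in $E\times\{0,\dots,b\}^d$, and update the empirical table.
2. Form the box centred at this table with half-width $\sqrt{\log(4HN^2/\alpha)/(2N)}$.
3. Run the listing of Theorem 3.4(a) for $N$ operations, for each of the first $N$ properties $\mathrm R_s,\mathrm N_s$ with $s$ rational.
4. Announce a property if one of its listed boxes contains the box from step 2.

For a measurable family $(P_\lambda)_{\lambda\in\mathcal L}$ in $\mathcal P$, where $\mathcal L$ has finite positive Lebesgue measure, draw $\lambda_1,\lambda_2,\dots$ independently and uniformly from $\mathcal L$. Interleave the runs of Algorithm 3.5 for these parameters, using $\alpha2^{-i}$ in place of $\alpha$ for $\lambda_i$.

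**Theorem 3.6.** With probability at least $1-\alpha$, every property that is ever announced is robust at the parameter for which it is announced. For a single table, every robust property with $s$ rational is almost surely announced in finite time. For a family, the same holds for any finite collection of such properties that are simultaneously robust on a set of positive measure: almost surely they are all announced for some $\lambda_i$.

## 4. Proofs

We first prove Proposition 3.1 and two lemmas on events of vanishing probability. We then prove the two directions of Theorem 3.3, and finally the algorithmic statements. Throughout, $h_n=\lfloor n/(4b)\rfloor$.

### 4.1 Convergence of the values

*Proof of Proposition 3.1.* Treat $h$ and $\beta$ as two further coordinates. A step taken while $h>0$ reduces $h$ by one. Every other move is a *paid* move: it reduces $\beta$ by one if $\beta>0$, and otherwise incurs a charge of one. Stopping incurs the charge $(h-\beta)^+$. The total charge is then $(C-\beta)^+$, computed from the initial $h$ and $\beta$.

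The moves form a system, in the sense of the appendix, on $E\times\mathbb Z_+^{d+2}$ with jump bound $b+1$. Let $c(a)\in\{0,1\}$ be the charge of move $a$, and let $\Delta_a$ denote the expected increment under $a$. The function $f=(n/L)U_n^Lg$ is bounded and 1-Lipschitz. By concatenation of plans,
$$\Delta_af\le c(a),\qquad f(e,x,h,\beta)\ge(n/L)\,g(e,x/n)-(h-\beta)^+ .$$

Apply Lemma A.2 with $u=n'/n$ and accuracy $\eta$. It gives a bounded function $f_u$ with $\Delta_af_u\le c(a)+\eta$ and
$$f_u(e,x,h,\beta)\ge(n'/L)\,g(e,x/n')-(h-\beta)^+-(\rho+d+2)\bar u .$$

Consider a plan at scale $n'$, started with $h,\beta\le n'$. We may assume that its expected charge is at most $n'$, because otherwise it is worse than taking exactly $h$ steps. It then makes at most $3n'$ moves on average. Optional stopping for $f_u$, followed by part (a) of Lemma A.2 at the initial state, gives
$$U_{n'}^Lg(e,x,h,\beta)\le U_n^Lg(e,x/u,h/u,\beta/u)+L\Big(3\eta+\frac{2\rho+d+2}{n\wedge n'}\Big).$$
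Here the first term on the right is interpolated multilinearly.

Since $\rho=\exp(K_0/\eta)$, the choice $\eta=2K_0/\log(n\wedge n')$ makes the error $O(L/\log(n\wedge n'))$. If this $\eta$ exceeds one, the same bound is trivial, since any two values differ by at most $L$. Exchanging $n$ and $n'$ shows that the rescaled values are uniformly Cauchy at this rate. The proof with forcing is identical. ∎

To *curtail* a plan at level $c$, follow it until its next decision would make a cost above $c$ unavoidable. From then on make no edits, and stop as soon as the horizon has been reached. The curtailed plan costs at most $c$, and it agrees with the original plan whenever that costs at most $c$.

**Lemma 4.1.** The following statements hold as $n\to\infty$, for plans with horizon $h_n$.

(i) Let $Q\subset\Sigma$ be compact. Uniformly over plans of cost at most $n/m$ that start in mode $e$ within distance $d$ of $nQ$,
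$$\mathbb Eg(Y/n)\le\max_{y\in Q}T_mg(e,y)+o(1).$$

(ii) Let $L$ be admissible with $L\ge m\operatorname{osc}g$. There are plans from $(e,\lfloor ny\rfloor)$ of cost at most $2n/m$ with $\mathbb Eg(Y/n)\ge T_m^Lg(e,y)-o(1)$.

*Proof.* The plans in (i) incur no charge when $\beta=\lfloor n/m\rfloor$. Apply Proposition 3.1 and let $L\to\infty$. For (ii), curtail a nearly optimal plan at level $2n/m$. Where the two plans differ, the original one pays a penalty of at least $\operatorname{osc}g$. ∎

### 4.2 Events of vanishing probability

In this subsection $B$ is a Lipschitz function with values in $[0,1]$, and plans have horizon $h_n$. The first lemma connects a limiting probability that is exactly zero with a strict, and hence checkable, inequality.

**Lemma 4.2.**

(i) If $T_mB(e,y)=0$, then $\widetilde TB(e,y)=0$.

(ii) Suppose that $\widetilde TB(e,\cdot)<\frac12$ on a compact set $Q\subset\Sigma$. There is a $c>0$ such that, for large $n$, every plan without forcing that starts in $\{e\}\times nQ$ and costs at most $cn$ satisfies $\mathbb P(B(Y/n)=1)\le e^{-cn}$.

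*Proof.* (i) Fix an admissible $L_0\ge m$, an accuracy $\eta\in(0,1]$ and an integer $\theta\ge1$. For $n\ge\theta$ define
$$f(e,x,h)=\frac n\theta\log\ \sup\ \mathbb E\exp\Big\{\theta\Big(\frac{B(Y/n)}{L_0}-\frac Cn\Big)\Big\},$$
where the supremum is over plans without forcing. This function is bounded and 1-Lipschitz, and $f\ge(n/L_0)B(e,x/n)-h$. By Jensen's inequality, $\Delta_af\le c(a)$ in the system with zero allowance.

The exponent is nonpositive when $C>n/m$. Curtailing at level $n/m$ and using Lemma 4.1(i), we obtain $f(e,\lfloor ny\rfloor,h_n)\le o(n)$ for the given $(e,y)$.

If the mode graph allows $e_1\to e_2$ at $x$, then one step reaches $e_2$ with probability at least $p$. Hence
$$f(e_2,x,h)\le f(e_1,x,h)+b+2+(n/\theta)\log(1/p). \tag{2}$$

Apply Lemma A.2 with $u=\theta/n$. Every $x$ has a point $x'$ of the same type with $|ux'-x|\le d(b+1)$. Using (2) at $x'$, we see that forcing increases $f_u$ by at most $\kappa=2\rho+O(1)$. This bound does not depend on $\theta$ or $n$, and we may take $\kappa\ge2$. For $n$ large,
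$$f_u(e,\lfloor\theta y\rfloor,h_\theta)\le\rho+O(1),\qquad f_u(e',x,h)\ge(\theta/L_0)B(e',x/\theta)-h-\rho-O(1).$$

Now allow forcing. Each paid move has drift at most $\kappa$. There are at most $\theta$ other moves, each with drift at most $\eta$. Optional stopping gives
$$\widetilde U_\theta^{\kappa L_0}B(e,\lfloor\theta y\rfloor,h_\theta,0)\le L_0\Big(\eta+\frac{2\rho+O(1)}\theta\Big).$$
Let $\theta\to\infty$ and then $\eta\to0$.

(ii) Choose $L$ with $\widetilde U^LB(e,\cdot,\frac1{4b},0)<\frac12$ on $Q$, and let $f=(n/L)\widetilde U_n^LB$ with zero allowance. Along the plan, $f$ minus the accumulated charge is a supermartingale.

Because forcing is available in the definition of $f$, the increments of this supermartingale are at most $b+2$. Two outcomes of a step that have the same new mode give increments within $2b$ of each other. Put $c_1=2b+(b+2)/p$. If an increment below $-c_1$ is possible, then with probability at least $p$ the increment is below $-(b+2)/p$. The increments truncated from below at $-c_1$ therefore still have nonpositive mean.

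For large $n$ the initial value is at most $0.6\,n/L$. If $C\le0.1\,n/L$ and $B(Y/n)=1$, then the supermartingale rises by at least $0.3\,n/L$ in $O(n)$ moves. The Azuma–Hoeffding inequality for the truncated increments completes the proof. ∎

The second lemma lets an adversary turn a vanishing failure probability into one that is summable over geometrically growing scales.

**Lemma 4.3.** Suppose that $T_m(g-MB)(e,y)\ge\gamma$ for all $M>0$, and let $\delta>0$. For all large $n$ there is a plan from $(e,\lfloor ny\rfloor)$ of cost at most $2n/m$ with
$$\mathbb Eg(Y/n)\ge\gamma-\delta,\qquad \mathbb P(B(Y/n)=1)\le(\log n)^{-2}.$$

*Proof.* Use the scaled coordinates $\omega=(x,h,\beta)/n$. Let $Z$ be the closed set of pairs $(e',\omega)$ at which $U^L(-B)=0$ for all admissible $L$. Distances to $Z$ are measured within the same mode and may be infinite. The point $(e,y,\frac1{4b},\frac1m)$ lies in $Z$, since $T_m(-B)(e,y)\ge(\gamma-\sup g)/M$ for every $M$.

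Put $\vartheta=1/(15m)$. By compactness there are $L_1$ and $c>0$ such that $U^{L_1}(-B)\le-2c$ at all points with scaled population at most 2 and distance at least $\vartheta$ from $Z$. We take $L_1$ so large that $L_1/2$ is admissible for $B$. Define the *loss* of a plan as
$$\mathbb E\big[B(Y/n)+(L_1/n)\cdot\text{total charge}\big].$$
For large $n$, Proposition 3.1 gives two facts.

- From a point at distance at least $\vartheta$ from $Z$, every plan has loss at least $c$.
- From a point within $O(1/n)$ of $Z$, some plan has loss $O(1/\log n)$.

We *interrupt* a plan in any of three situations:

1. its next move can lead to a mode $e'$ for which $(e',\omega)$, with $\omega$ the current position, is more than $2\vartheta$ from $Z$;
2. its accumulated charge reaches $\vartheta n$;
3. it is about to stop with $B=1$ or with $h-\beta>\vartheta n$.

In the first situation, continuing would incur a conditional loss of at least $pc$. In the other two, the loss incurred is at least $\min(1,L_1\vartheta)$. The probability of interruption is therefore at most $c_2$ times the loss, with $c_2$ independent of $n$ and of the plan. Up to an interruption, a plan started within $O(1/n)$ of $Z$ stays within $3\vartheta$ of $Z$.

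Begin with a nearly optimal plan for the payoff $g-MB$ and the multiplier $ML_1$, where $M$ is large. It has $\mathbb Eg(Y/n)\ge\gamma-\delta/2$ and loss $O(1/M)$. Fix $M$ so that its interruption probability, multiplied by $\operatorname{osc}g$, is at most $\delta/2$.

After an interruption, move to a lattice point next to the nearest point of $Z$. This is done by editing $x$ and resetting the counters $h$ and $\beta$. Then start a plan with loss $O(1/\log n)$. Allow three such restarts. After a fourth interruption, make no more edits and stop once the original horizon has been reached.

The resulting plan has $\mathbb Eg(Y/n)\ge\gamma-\delta$. It can end with $B=1$ only after four interruptions, an event of probability $O((\log n)^{-3})$. Its cost is bounded by the initial allowance, plus the charges of at most four segments, the sizes of three restarts, and the stopping charge. This sum is at most $n/m+15\vartheta n=2n/m$. In particular the population stays below $1.5\,n$, as the use of compactness requires. ∎

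### 4.3 A certificate implies robustness

Given $w$, let $\Phi^\wedge(e,x)$ and $\Phi^\vee(e,x)$ be $\log|x|$ plus, respectively, the minimum and the maximum of $w$ over the cells containing $(e,x)$. For $n/2\le|Y|\le2n$,
$$\psi_s\big(\Phi^\wedge(Y)-\log n\big)\le G_w(Y/n)\le\psi_s\big(\Phi^\vee(Y)-\log n\big). \tag{3}$$

Take an $\varepsilon$-disturbance with $\varepsilon\le1/(2m)$. Divide time into rounds, where a round that begins with population $n$ lasts $h_n$ steps. By (1), given the past, each round is a plan of cost at most $2\varepsilon n\le n/m$. The population stays in $[n/2,2n]$ during the round. Let $Y_k$ be the state at the start of round $k$.

For an $\mathrm R_s$ certificate, apply Lemma 4.1(i) in a cell that attains $\Phi^\wedge(Y_k)$, and use (3). There is a $\delta>0$ such that, whenever $|Y_k|$ is large,
$$\mathbb E\big[\psi_s(\Phi^\wedge(Y_{k+1}))\mid\text{past}\big]\le\psi_s\big(\Phi^\wedge(Y_k)-\delta\big). \tag{4}$$
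Lemma A.3(i) gives $\mathrm R_s$ at level $\varepsilon$.

For an $\mathrm N_s$ certificate, suppose that $Y_k$ lies in a cell of $S$. Then $\Phi^\vee(Y_k)$ is attained in such a cell. Applying Lemma 4.1(i) to $-G_w$ gives, for large $|Y_k|$,
$$\mathbb E\big[\psi_s(\Phi^\vee(Y_{k+1}))\mid\text{past}\big]\ge\psi_s\big(\Phi^\vee(Y_k)+\delta\big). \tag{5}$$
Every cell contains arbitrarily large states, because $Q_z$ is a rational polytope. For $s>0$, Lemma A.3(ii) now gives $\mathrm N_s$ at level $\varepsilon$.

For $s=0$, decrease $\varepsilon$ so that Lemma 4.2(ii) applies to $B_S$ in every cell of $S$. If $B_S(Y_{k+1}/|Y_k|)<1$, then $Y_{k+1}$ lies in a cell of $S$. This fails with conditional probability at most $e^{-c|Y_k|}$, so Lemma A.3(iii) gives $\mathrm N_0$ at level $\varepsilon$.

### 4.4 Robustness implies a certificate

Fix $\varepsilon>0$ and take $m\ge\max(100bd,\,240bd/\varepsilon)$. We show that a property with no certificate for this $m$ fails at level $\varepsilon$. This completes the proof of Theorem 3.3.

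*Form of the disturbance.* The disturbance works in rounds, and it ceases permanently once a round would begin with population at most a large constant $r_0$. At the start of a round in state $(e,x)$ with $|x|=n$, it selects

- a cell $(e,z)$ containing the state;
- a point $y\in Q_z$;
- an integer $n'$ with $|n'-n|\le n/m+1$.

It edits $x$ to $\lfloor n'y\rfloor$, and then follows a plan with horizon $h_{n'}$ and cost at most $2n'/m$. The round uses at most $10dn/m$ edits, lasts between $n/(8b)$ and $n$ steps, and keeps the population in $[n/2,2n]$. We also allow undisturbed rounds of length $h_n$.

To verify (1), consider the rounds that meet $[t,t']$. The first has initial population at most $2|X_t|$. The initial populations of the intermediate rounds sum to at most $8b(t'-t)$. That of the last round is at most twice that of its predecessor. The total is at most $24b(|X_t|+t'-t)$, so this is an $\varepsilon$-disturbance.

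*Property $\mathrm N_s$.* Apply Lemma A.4 to $A^-$ with $\theta=1/(2m)$. Suppose that its second alternative holds, and let $S=\{w>-\infty\}$. For $s>0$, letting $M\to\infty$ gives a certificate.

For $s=0$, fix $M_0>\max_S|w|$ and put $w'=w\vee(-M_0)$. Then
$$G_{w\vee(-M)}=G_{w'}-(M-M_0)B_S\qquad(M\ge M_0). \tag{6}$$
Thus $T_m\big((M-M_0)B_S\big)$ is bounded above, uniformly in $M$, on the cells of $S$. Hence $T_mB_S=0$ there. By Lemma 4.2(i), $(S,w')$ is a certificate.

Since there is no certificate, the first alternative holds. So there are $w\in\mathbb R^I$ and points $y_{e,z}\in Q_z$ such that, for an admissible $L\ge m\operatorname{osc}G_w$,
$$-T_m^L(-G_w)(e,y_{e,z})<\psi_s\big(w(e,z)+\tfrac1{2m}\big)\qquad\text{for all }(e,z)\in I. \tag{7}$$

The disturbance selects a cell attaining $\Phi^\wedge$, the point $y_{e,z}$, and $n'=\lfloor(1-1/m)n\rfloor$. It follows the plan of Lemma 4.1(ii) for $-G_w$. Since $\log(n'/n)\le-1/m$, inequality (3) gives (4) with $\delta=1/(2m)$. By Lemma A.3(i), $\tau_{4r_0}$ is $s$-finite from every initial state. So $\mathrm N_s$ fails at level $\varepsilon$.

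*Property $\mathrm R_s$.* Apply Lemma A.4 to $A^+$ with $\theta=0$. The first alternative would be a certificate, so the second holds. Again put $S=\{w>-\infty\}$.

For $s>0$, let $M\to\infty$. We obtain points $y_{e,z}\in Q_z$ such that, for an admissible $L\ge m\operatorname{osc}G_w$,
$$T_m^LG_w(e,y_{e,z})>\psi_s\big(w(e,z)-\tfrac1{2m}\big)\qquad\text{for all }(e,z)\in S. \tag{8}$$

From a state that lies in a cell of $S$, the disturbance selects a cell attaining $\Phi^\vee$, the point $y_{e,z}$, and $n'=\lceil(1+1/m)n\rceil$. It follows the plan of Lemma 4.1(ii). From other states it uses an undisturbed round. Since $\log(n'/n)\ge3/(4m)$, we obtain (5) with $\delta=1/(4m)$. By Lemma A.3(ii), $\mathrm R_s$ fails at level $\varepsilon$.

For $s=0$, define $w'$ as in (6). For $(e,z)\in S$, the sets
$$\{y\in Q_z:T_m(G_{w'}-MB_S)(e,y)\ge w(e,z)\},\qquad M>0,$$
are nonempty, compact and nested. Choose $y_{e,z}$ in their intersection. Use the disturbance just described, with $w'$ in place of $w$ and with the plans of Lemma 4.3, taking $\delta=1/(2m)$ there.

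Then (5) holds in the cells of $S$. Moreover, the next state lies in a cell of $S$ except with probability at most $(\log n)^{-2}$. By Lemma A.3(iii), $\mathrm R_0$ fails at level $\varepsilon$. ∎

### 4.5 The algorithms and the test

*Proof of Theorem 3.4.* In computing $U_n^Lg$ we need only consider plans with expected charge at most $n$. Curtailing such a plan at level $\beta+Nn$ loses at most $L/N$ and leaves a bounded number of moves. Finite backward induction therefore computes $U_n^Lg$ within $L/N$. The result is Lipschitz in the table $P$, with a computable constant.

Combine this with Proposition 3.1 and the Lipschitz continuity in $y$. It follows that $T_m^Lg$, and its maximum over $Q_z$, can be computed to any precision. They also have a computable modulus of continuity in $P\in\mathcal P$, on any box on which the listed mode transitions have probabilities bounded away from zero. The same is true with forcing.

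A strict upper bound on $\max_{Q_z}T_mg$ or $\max_{Q_z}\widetilde Tg$ holds if and only if it holds at some finite $L$. Every condition in Definition 3.2 is a bound of this form, and the finite entries of $w$ can be taken rational.

Enumerate all candidate certificates, multipliers, precisions and rational boxes. List a box when the inequalities are verified throughout its intersection with $\mathcal P$. A table in $\mathcal P$ lies in a listed box exactly when it has a certificate. Theorem 3.3 now gives (a).

For (b), choose $m$ as in Section 4.4. Search in parallel for a certificate and for rational data satisfying (7) or (8), as appropriate. These strict inequalities involve a single finite $L$, so they too can be verified when true. By Section 4.4, one of the searches succeeds. A certificate proves robustness, and (7) or (8) proves failure at level $\varepsilon$. ∎

*Proof of Theorem 3.6.* By Hoeffding's inequality, the probability that some confidence box misses the true table is at most $\sum_N\alpha/(2N^2)<\alpha$. Outside this event, all announcements are correct by Theorem 3.4(a). For a family, sum the bounds $\alpha2^{-i}$.

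If a property is robust, then the true table lies in an open box that is eventually listed. The confidence boxes shrink almost surely to the true table, so the property is announced. Finally, a set of positive measure almost surely contains some $\lambda_i$. ∎

## 5. Examples

### 5.1 Chains with a Lyapunov function

**Proposition 5.1.** Let $s\ge0$, and let $f(e,x)=\psi_s(\log|x|+v(e,x))$ for large $|x|$, with $v$ bounded. Suppose that one edit changes $f$ by $O(|x|^{s-1})$, and let $c>0$. If the one-step drift of $f$ is at most $-c|x|^{s-1}$ for large $|x|$, then $\mathrm R_s$ is robust. If it is at least $c|x|^{s-1}$ for large $|x|$, then $\mathrm N_s$ is robust.

*Proof.* Over a round of Section 4.3, the steps contribute a drift of order $n^s$ with the given sign. The edits contribute $O(\varepsilon n^s)$. For small $\varepsilon$, Lemma A.3 applies, with all states safe. ∎

This includes the hypotheses of [17] when their function is Lipschitz. Suppose that $f\ge0$ is Lipschitz, has bounded increments, and has $\sigma$-step drift at most $-\delta\sigma$ for large $|x|$. For small $c'>0$, the function
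$$F=\sigma^{-1}\sum_{k<\sigma}P^kf+c'|x|$$
satisfies Proposition 5.1 with $s=1$. If instead the $\sigma$-step drift is at least $\delta\sigma$, then $\log F$ satisfies it with $s=0$. For the chains of Section 2, Algorithm 3.5 therefore recognizes both cases without being told $f$, $\delta$, $\sigma$ or the exceptional set.

### 5.2 Polling with regenerated parameters

The following model is of the kind studied in [16], where the classification of undisturbed systems of this sort originates. One server alternates between two queues and serves each exhaustively. At each switch it draws a regime $j$ from a finite set, with probability $q_j>0$. A switch takes one step and leaves the queues unchanged.

During service in regime $j$, the served queue has mean increment $-\mu_j<0$ and the other queue has mean increment $a_j>0$. Choose the bounded jump laws so that the chain is irreducible. Put
$$\gamma_j=a_j/\mu_j,\qquad k(s)=\sum_jq_j\gamma_j^s .$$

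Consider $W=\theta\gamma_jx_{\rm served}+x_{\rm other}$. During service its drift is $(1-\theta)a_j$. At a switch it is multiplied by $\theta\gamma_{j'}$, where $j'$ is the new regime. Apply Proposition 5.1 to $\psi_s(\log W)$, with $\theta$ slightly above or slightly below one. We find:

- for $s>0$, $\mathrm R_s$ is robust if $k(s)<1$, and $\mathrm N_s$ is robust if $k(s)>1$;
- $\mathrm R_0$ is robust if $\sum_jq_j\log\gamma_j<0$, and $\mathrm N_0$ is robust if this sum is positive.

For instance, take two equally likely regimes with $\gamma_1=\frac14$ and $\gamma_2=\lambda$. The chain is robustly positive recurrent for $\lambda<\frac74$, robustly null recurrent for $\frac74<\lambda<4$, and robustly transient for $\lambda>4$. The test therefore classifies every $\lambda$ except possibly the two boundary values.

For $1<\lambda<4$ the chain is recurrent, and $k(s)>1$ for large $s$, so return times have no exponential moments. On this whole interval, no nonnegative function with bounded increments satisfies either drift condition of [17].

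## 6. Concluding remarks

For the chains considered here, robustness to small disturbances is exactly the condition under which the certificates of Definition 3.2 exist. This holds for heavy tails and null recurrence as well as for the two regimes tested in [17].

Some knowledge of the mode graph is necessary for a test. Suppose that a queue grows in one mode, and with probability $q$ per step enters an absorbing mode in which it drains. Then $\mathrm N_0$ is robust for $q=0$, while $\mathrm R_1$ is robust for every $q>0$. No finite sample can confirm that $q=0$.

Three questions remain open. First, Proposition 3.1 leads to very large finite problems, so a practical implementation would need further structure. Second, we have not proved Theorem 3.4(b) for $\mathrm R_0$. Third, our adversary can control queues that are short compared with the population. A chain whose classification depends on chance events within such queues need not be robust, and we do not know whether Theorem 3.3 has an analogue for disturbances without bursts.

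## Appendix A. Lemmas

A *system* in dimension $k\ge0$ assigns a finite set of *actions* to each mode and each type in $\{0,\dots,b\}^k$. An action $a$ is a probability law on pairs $(e',\xi)$ with $|\xi|\le b$. It keeps the state in the orthant, and it gives each mode probability either zero or at least $p$. When $a$ is available at $(e,x)$, put
$$\Delta_af(e,x)=\sum_{e',\xi}a(e',\xi)f(e',x+\xi)-f(e,x).$$

Ignoring queue lengths and types leaves a finite Markov decision process on $E$. An *end component* is a set of modes, together with a nonempty set of actions that never leave it and make it strongly connected. Maximal end components are disjoint [5]. Call an action *internal* if it belongs to one of them.

**Lemma A.1.** Let $K_1=|E|p^{-|E|}$.

(i) There is a function $R:E\to[0,K_1]$ with $\Delta_aR=0$ for internal actions and $\Delta_aR\le-1$ for all other actions.

(ii) If $\phi:E\to\mathbb R$ satisfies $\Delta_a\phi\le M$ for all internal actions, where $M\ge0$, then $\phi$ has oscillation at most $K_1M$ on each maximal end component.

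*Proof.* (i) Collapse each maximal end component to a point and delete the internal actions. The result has no end component. So every nonempty set of points contains a point all of whose actions can leave the set. The points can therefore be ordered so that each action leads to an earlier point with probability at least $p$.

Under any policy, a point without actions is then reached within $|E|$ moves with probability at least $p^{|E|}$. Let $R$ be the maximal expected number of moves.

(ii) Subtract the minimum of $\phi$ on the component. Each successor $e'$ of $e$ under an internal action then satisfies $\phi(e')\le(\phi(e)+M)/p$. Follow paths from a minimizing mode. ∎

In the next lemma, functions on the lattice are extended to $\mathbb R_+^k$ by multilinear interpolation. This preserves the Lipschitz constant.

**Lemma A.2 (Rescaling).** Let $M\ge1$. There is a constant $K_0$, computable from $k,b,|E|,p,M$, with the following property. Let $f$ be 1-Lipschitz, with $\Delta_af\le M$ for every state and every available action. Let $\eta\in(0,1]$ and $u>0$, and put $\rho=e^{K_0/\eta}$ and $\bar u=\max(u,1)$. Then there is a function $f_u$ such that, for all states and available actions,

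(a) $|f_u(e,x)-uf(e,x/u)|\le\rho\bar u$;

(b) $\Delta_af_u(e,x)\le\eta+\max\{-M,\ \max_{x'}\Delta_af(e,x')\}$, where $x'$ ranges over the lattice points of the same type as $x$ with $|ux'-x|\le\rho\bar u$.

No bound is assumed on the differences $f(e,x)-f(e',x)$. This is what permits random fluid limits.

*Proof.* We use induction on $k$. Constants in $O(\cdot)$ are computable from $k,b,|E|,p,M$. It suffices to obtain the error $O(\eta)$ in (b), with a radius $\rho=e^{O(1/\eta)}$. For $k=0$ only Step 3 is needed.

*Step 1: one long queue.* Fix a coordinate $i$, and write $x=(y,z)$ and $\xi=(\upsilon,\zeta)$, where $y=x_i$. Let $\rho'$ be the radius for dimension $k-1$ and the constant $M+b$. Put $H=\lceil\rho'\bar u/(u\eta)\rceil$, so that $\rho'\bar u/\eta\le uH\le2\rho'\bar u/\eta$. For integers $j\ge-b$ define
$$\bar f_j(e,z)=\frac1H\sum_{l=0}^{H-1}f(e,j+b+l,z),\qquad q_j=\bar f_{j+1}-\bar f_j .$$
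Then $|q_j|\le1$, and $q_j(e,z)$ is $(2/H)$-Lipschitz in $(j,z)$.

The actions available when $y\ge b$, with $\upsilon$ ignored, form a system in dimension $k-1$. Denote its drifts by $\Delta'_a$. For $j\ge0$,
$$\Delta_a'\bar f_j(e,z')+\sum a(e',\upsilon,\zeta)\,(\bar f_{j+\upsilon}-\bar f_j)(e',z'+\zeta)=\frac1H\sum_{l=0}^{H-1}\Delta_af(e,j+b+l,z'). \tag{9}$$
In particular $\Delta'_a\bar f_j\le M+b$. Let $g_j$ be the rescaling of $\bar f_j$ given by the induction hypothesis. With $V,V'$ independent and uniform on $[0,1]$, set
$$N(y)=\lfloor y/u+HV+V'\rfloor,\qquad v_i(e,y,z)=\mathbb E\,g_{N(y)}(e,z).$$
This function satisfies (a) everywhere, with radius $O(\rho'/\eta)$.

Let $y\ge b$ and $N=N(y)$. We claim that
$$v_i(e',y+\upsilon,z+\zeta)-v_i(e',y,z+\zeta)=\upsilon\,\mathbb E\,q_N(e',z/u)+O(\eta). \tag{10}$$
To see this, write $g_j$ as $u\bar f_j(\cdot/u)$ plus a remainder bounded by $\rho'\bar u$. The laws of $N(y)$ and $N(y+\upsilon)$ are within $b/(uH)$ in total variation, so the remainder contributes $O(\eta)$.

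For the main term, averaging over $V'$ interpolates linearly in $j$. Its contribution is therefore $\upsilon$ times an average of slopes $q_j(e',(z+\zeta)/u)$ with $|j-N|\le b/u+2$. Each of these is within $O(\eta)$ of $q_N(e',z/u)$. This proves (10).

Put $\kappa_j=\sum a(e',\upsilon,\zeta)\,\upsilon\,q_j(e',z/u)$, so that $|\kappa_j|\le b$. By (10) and the induction hypothesis,
$$\Delta_av_i(e,y,z)\le\mathbb E\Big[\max\big\{-M-b,\ \max_{z'}\Delta_a'\bar f_N(e,z')\big\}+\kappa_N\Big]+O(\eta),$$
where $z'$ has the type of $z$ and $|uz'-z|\le\rho'\bar u$. For such $z'$, the second term on the left of (9) equals $\kappa_j+O(\eta)$. Hence $v_i$ satisfies (b) wherever $x_i\ge b$, with radius $O(\rho'/\eta)$.

*Step 2: large populations.* Let $\chi_i(x)=(x_i-b)^+/\sum_j(x_j-b)^+$, with $\chi_i=1/k$ if the denominator vanishes. Put $W_u=\sum_i\chi_iv_i$.

All the $v_i$ are within $O(\rho'\bar u/\eta)$ of the same function $uf(\cdot/u)$. For large $|x|$, a jump changes each $\chi_i$ by $O(1/|x|)$, and these changes sum to zero. Consequently
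$$\Delta_aW_u=\sum_i\chi_i\,\Delta_av_i+O\Big(\frac{\rho'\bar u}{\eta|x|}\Big).$$
So there is an $r=O(\rho'/\eta^2)$, with $r\ge4b$ and independent of $u$, such that $W_u$ satisfies (a) everywhere and (b) for $|x|\ge r\bar u$, both with radius $r$.

*Step 3: small populations.* Every type occurs at a point of norm at most $kb$. Thus $\phi(e)=f(e,0)$ satisfies $\Delta_a\phi\le O(1)$ for all actions. By Lemma A.1(ii), there is a function $\phi_0$ on $E$ that is constant on each maximal end component and satisfies
$$|f(e,x)-\phi_0(e)|\le|x|+O(1).$$
Its drift is zero under internal actions and at most $O(1)$ under all actions.

Put $\Gamma=e^{1/\eta}$, and let $\nu\ge1$ be the least integer with $\Gamma^{\nu-1}\ge u$. Set $t_j=\Gamma^{j-1}$ for $1\le j<\nu$, and $t_\nu=u$. Define
$$F_0=f+(u-1)\phi_0,\qquad F_j=W_{t_j}+(u-t_j)\phi_0\quad(1\le j\le\nu).$$
Then $|F_0-u\phi_0|\le|x|+O(1)$, and $|F_j-u\phi_0|\le|x|+O(r\Gamma^{j-1})$ for $j\ge1$.

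Let $\Lambda(x)$ be $\eta\log(|x|/r)$, truncated to $[0,\nu]$, and put
$$\omega_j=(1-|\Lambda-j|)^+,\qquad F=\sum_{j=0}^\nu\omega_jF_j,\qquad r_*=r\Gamma^\nu\le r\Gamma^2\bar u .$$
For $k=0$, take instead $F=F_0$ and $r_*=\bar u$.

For $|x|\ge r_*$ we have $F=W_u$. So (a) holds there, and (b) holds for $|x|\ge r_*+b$. For $|x|\le r_*+2b$, both $F$ and $uf(\cdot/u)$ are within $O(r_*)$ of $u\phi_0$, which gives (a) everywhere. It remains to arrange (b) for $|x|<r_*+b$.

A jump changes at most four of the weights $\omega_j$, each by $O(\eta/|x|)$. For the indices concerned, $|F_j-u\phi_0|=O(|x|)$ at the new state. Hence
$$\Delta_aF=\sum_j\omega_j\,\Delta_aF_j+O(\eta).$$

Suppose that $a$ is internal. Then $\Delta_aF_0=\Delta_af$, and $\Delta_aF_j=\Delta_aW_{t_j}$ for $j\ge1$. If $j\ge1$ and $\omega_j(x)>0$, then $|x|>r\Gamma^{j-1}\ge r\max(t_j,1)$, so Step 2 applies. If $j<\nu$ and $\omega_j(x)>0$, then $|x|<r\Gamma^{j+1}$. The comparison points $x'$ for such an index have norm at most $2r\Gamma^2$, so $|ux'-x|=O(r\Gamma^2\bar u)$. Thus (b) holds for $F$ and all internal actions.

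If $a$ is not internal and $|x|<r_*+b$, then $\Delta_aF\le u\Delta_a\phi_0+O(r_*)\le O(r_*)$. Take $R$ from Lemma A.1(i), and put
$$f_u(e,x)=F(e,x)+AR(e),$$
with $A=O(r_*)$ large enough to make all these drifts at most $-M$. The added term increases no drift anywhere, and it is $O(r_*)$. Both (a) and (b) now hold with radius $O(r\Gamma^2)=e^{O(1/\eta)}$. ∎

**Lemma A.3.** Consider a disturbed process divided into rounds, with initial states $Y_k$ and populations $n_k$. Suppose that, until $n_k\le r_0$ first occurs, round $k$ lasts between $n_k/(8b)$ and $n_k$ steps and keeps the population in $[n_k/2,2n_k]$. Let $\Phi_k=\log n_k+v(Y_k)$ and $\delta>0$. The conditions below are imposed, given the past, on these rounds.

(i) Suppose that $v$ is bounded and $\mathbb E\psi_s(\Phi_{k+1})\le\psi_s(\Phi_k-\delta)$. Then $\tau_{4r_0}$ is $s$-finite.

(ii) Suppose that $s>0$, that $v$ is bounded above and may equal $-\infty$, and that $\mathbb E\psi_s(\Phi_{k+1})\ge\psi_s(\Phi_k+\delta)$. Then, for each $r$, $\mathbb E\tau_r^s=\infty$ if $\Phi_0$ is large enough.

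(iii) Suppose that $v$ is bounded. Suppose also that there is a set of *safe* states from which $\mathbb E\Phi_{k+1}\ge\Phi_k+\delta$ and $\mathbb P(Y_{k+1}\text{ is unsafe})\le(\log n_k)^{-2}$. Then, for each $r$, $\mathbb P(\tau_r=\infty)>0$ if $Y_0$ is safe and $\Phi_0$ is large enough.

The thresholds for $\Phi_0$ do not depend on the disturbance.

*Proof.* (i) Let $N$ be the first $k$ with $n_k\le r_0$. Then $\tau_{4r_0}\le\sum_{k<N}n_k$. For $s>0$, the moments $\mathbb E[n_k^s;\,k<N]$ decay geometrically. The sum therefore has a finite $s$th moment, by Minkowski's inequality if $s\ge1$ and by subadditivity if $s<1$. For $s=0$, the process $\Phi_{k\wedge N}+\delta(k\wedge N)$ is a supermartingale that is bounded below, so $N<\infty$ almost surely.

(ii) Let $N$ be the first $k$ with $n_k\le\max(2r,r_0)$, and put $a_k=\mathbb E[e^{s\Phi_k};\,k<N]$. Then $a_{k+1}\ge e^{s\delta}a_k-c$, for a constant $c$ that depends on $r$. If $a_0$ is large, then $a_k\to\infty$. On $\{1\le k<N\}$ we have $n_k\le16b\,\tau_r$. So $\mathbb E\tau_r^s=\infty$.

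(iii) Stop at the first $k$ for which $Y_k$ is unsafe or $\Phi_k<(\Phi_0+\delta k)/2$. If $\Phi_0$ is large, the population exceeds $r$ and $r_0$ in all earlier rounds. The increments of $\Phi_k$ are bounded. By the Azuma–Hoeffding inequality and a union bound, the probability of ever stopping is at most
$$\sum_{k\ge0}\Big(e^{-c(\Phi_0+k)}+\frac{c'}{(\Phi_0+\delta k)^2}\Big)$$
for constants $c,c'>0$. This tends to zero as $\Phi_0\to\infty$. ∎

**Lemma A.4.** Let $A:\mathbb R^I\to\mathbb R^I$ be monotone and commute with the addition of constants, and let $\theta\in\mathbb R$. At least one of the following holds.

1. There is a $w\in\mathbb R^I$ with $Aw<w+\theta$.
2. There is a $w\in[-\infty,0]^I$, not identically $-\infty$, with $A(w\vee(-M))\ge w+\theta$ for all $M>0$.

*Proof.* The map $A$ is nonexpansive in the supremum norm. By Brouwer's theorem, the map $w\mapsto(Aw-\max Aw)\vee(-N)$ has a fixed point $w_N\in[-N,0]^I$, and $\max w_N=0$. With $\theta_N=\max Aw_N$, we have $Aw_N\le w_N+\theta_N$, with equality wherever $w_N>-N$.

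If $\theta_N<\theta$ for some $N$, the first alternative holds. Otherwise, let $w$ be a subsequential limit of $w_N$ in $[-\infty,0]^I$. On the coordinates where $w$ is finite,
$$w+\theta\le\liminf Aw_N\le\lim A\big(w_N\vee(-M)\big)=A\big(w\vee(-M)\big).\qquad∎$$

## References

1. E. Asarin and A. Bouajjani (2001). Perturbed Turing machines and hybrid systems. *Proc. 16th IEEE Symposium on Logic in Computer Science*.
2. S. Aspandiiarov, R. Iasnogorodski and M. Menshikov (1996). Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. *Ann. Probab.* 24.
3. A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan and D. Williamson (2001). Adversarial queuing theory. *J. ACM* 48.
4. J. G. Dai (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5.
5. L. de Alfaro (1997). *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University.
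6. S. Foss and A. Kovalevskii (1999). A stability criterion via fluid limits and its application to a polling system. *Queueing Systems* 32.
7. G. Fayolle, V. A. Malyshev and M. V. Menshikov (1995). *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press.
8. D. Gamarnik (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* 27, 272–293.
9. D. Gamarnik and D. Katz (2009). On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab.* 19, 2008–2037.
10. S. Gaubert and J. Gunawardena (2004). The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.* 356.
11. J. Ghaderi, S. Borst and P. Whiting (2014). Queue-based random-access algorithms: fluid limits and stability issues. *Stochastic Systems* 4.
12. I. A. Ignatyuk and V. A. Malyshev (1993). Classification of random walks in $\mathbb Z_+^4$. *Selecta Math.* 12.
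13. P. R. Kumar and S. P. Meyn (1995). Stability of queueing networks and scheduling policies. *IEEE Trans. Automat. Control* 40.
14. M. Labbadi, R. Majumdar, V. R. Sathiyanarayana and S. Soudjani (2026). Formal reasoning about performance models. arXiv:2609.37728.
15. H. Leahu, M. Mandjes and A.-M. Oprescu (2016). A numerical approach to stability of multiclass queueing networks. arXiv:1606.07294.
16. I. MacPhee, M. Menshikov, D. Petritis and S. Popov (2007). A Markov chain model of a polling system with parameter regeneration. *Ann. Appl. Probab.* 17.
17. M. Mandjes, B. Patch and N. S. Walton (2016). Detecting Markov chain instability: a Monte Carlo approach. arXiv:1608.03257.
18. P.-L. Lions, G. Papanicolaou and S. R. S. Varadhan (1987). Homogenization of Hamilton–Jacobi equations. Unpublished manuscript.
19. M. Schönlein and F. Wirth (2011). On converse Lyapunov theorems for fluid network models. arXiv:1111.1990.
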